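# How many states must a THREE-like estimator add to its prior? Sharp complexity bounds for analytic spectral estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative entropy rate (RER) estimator turns a rational prior $\Psi$ and the state covariance of a real filter bank with $n$ states and $m$ inputs into a spectrum of McMillan degree at most $\deg\Psi+2n$. We prove worst-case lower bounds for all estimators that match the covariance, leave a consistent prior unchanged, and depend regularly on prior and data. Continuous differentiability forces degree $\deg\Psi+2(n-m)$, so RER is optimal in this class for covariance extension. For real-analytic estimators with $m\ge2$ and distinct filter poles, the best possible bound is $\deg\Psi+2n-2$ if some pole is real, and exactly $\deg\Psi+2n$ otherwise. The difference is due to a topological obstruction. More generally, we find the best bound for analytic estimators for every filter bank, except when the largest geometric multiplicity of the poles lies strictly between $1$ and $m$ and occurs only at non-real poles. The optimum is attained with a frequency-weighted Itakura–Saito distance.

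## I. Introduction

The order of the estimated model is a central concern in multivariate spectral analysis. In the THREE approach of Byrnes, Georgiou and Lindquist [1], [2], the data are summarized by the state covariance of a filter bank, and a prior spectrum $\Psi$ is corrected until it reproduces this covariance. The correction raises the McMillan degree. For matrix priors, the Hellinger method [3] gives the bound $\deg\Psi+4n$. Ferrante, Masiero and Pavon [4] lowered it to $\deg\Psi+2n$ by minimizing the relative entropy rate; see [5] for scalar covariance extension. Zorzi [6], [7] embedded RER in one-parameter families of estimators, and showed in [7] that it has the smallest upper bound within the family considered there. Georgiou and Lindquist [8, Remark 3] record the same bound for general priors.

These are upper bounds for particular criteria. The lower bounds known to us concern interpolation without a prior, such as the results on the positive degree of scalar covariance sequences [9]; see also [8, Remark 3]. They do not tell whether a different method could reuse the states of the prior to match the data.

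Our contribution has two parts. First, we prove lower bounds that assume regularity of the estimator but no optimality criterion. In particular, for a multichannel bank with distinct non-real poles, no analytic estimator improves on the bound of [4]. Second, we show that a frequency weight in the RER criterion attains our lower bounds for analytic estimators. This holds for all banks with distinct poles, all banks with at most two inputs, and covariance extension. Certain banks with repeated non-real poles and $m\ge3$ remain open, with a gap of at most $m-2$ states.

Section II recalls the necessary background, and Section III states the main result. Section IV constructs the weighted estimator. Section V reduces the lower bounds to the white prior. Section VI studies nearly singular covariances, and Section VII establishes the topological obstruction. Section VIII gives examples. Three lemmas are proved in the Appendix.

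## II. Background on rational spectra and state covariances

Integrals are over the unit circle $\mathbb T$ with normalized Lebesgue measure. Let $\mathcal V$ be the space of real rational $m\times m$ functions without poles on $\mathbb T$ such that $\Phi(z)=\Phi(1/z)^\top$. Let $\mathcal R\subset\mathcal V$ consist of those that are positive definite on $\mathbb T$.

For a sequence $C=(C_l)_{l\ge1}$ of real $m\times m$ matrices, $\operatorname{ord}C$ denotes the rank of the Hankel matrix $[C_{i+k+1}]_{i,k\ge0}$, and $\sigma$ denotes the left shift. The order of an integrable function $\Phi$ is that of its lags $C_l(\Phi)=\int z^l\Phi$. We use the following facts from realization theory [10].

- If $\operatorname{ord}C=d<\infty$, there is a minimal realization $C_l=HF^{l-1}K$ with $F$ of size $d$. The characteristic polynomial $\chi$ of $F$ satisfies $\chi(\sigma)C=0$.
- For $\Phi\in\mathcal V$, we have $\deg\Phi=2\operatorname{ord}\Phi$, and the eigenvalues of $F$ are the poles of $\Phi$ in the open unit disc.
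- The order is lower semicontinuous under entrywise convergence, and $\operatorname{ord}q(\sigma)C\le\operatorname{ord}C$ for every polynomial $q$.

The filter bank is
$$x(k+1)=Ax(k)+By(k),\qquad G(z)=(zI-A)^{-1}B.$$
As in [4], $A\in\mathbb R^{n\times n}$ is stable, $B\in\mathbb R^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. Set
$$\Gamma(\Phi)=\int G\Phi G^*,\qquad \Sigma_I=\Gamma(I)>0,\qquad \mathcal P=\{\Sigma\in\operatorname{Range}\Gamma:\Sigma>0\}.$$
Here $\operatorname{Range}\Gamma=\Gamma(\mathcal V)$. By density, continuous spectra generate the same range.

**Theorem 2.1** ([11], [4, Theorem 4.1]). *A real symmetric $\Sigma$ lies in $\operatorname{Range}\Gamma$ exactly when $\Sigma-A\Sigma A^\top=BH+H^\top B^\top$ for some real $H$. Each $\Sigma\in\mathcal P$ is the image of a continuous spectral density.*

The matrices $BH+H^\top B^\top$ are those whose quadratic form vanishes on $\ker B^\top$. Therefore
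$$\dim\operatorname{Range}\Gamma=mn-m(m-1)/2.\tag{1}$$

The criterion is also invariant under feedback and changes of input basis. Choose state coordinates in which $A=A_0+B_0K_0$ and $B=B_0R_0$, where $R_0$ is invertible and $(A_0,B_0)$ is in Brunovský form [12]. Let $\kappa_1,\dots,\kappa_m\ge1$ be the controllability indices, whose sum is $n$. Then
$$(zI-A_0)^{-1}B_0=N(z)\operatorname{diag}(z^{-\kappa_i}),\qquad N(z)=\operatorname{blockdiag}\big((1,z,\dots,z^{\kappa_i-1})^\top\big).$$
It follows that
$$\int NXN^*\in\operatorname{Range}\Gamma\qquad\text{for all }X\in\mathcal V.\tag{2}$$
We define $N(\infty)=\lim_{z\to\infty}N(z)\operatorname{diag}(z^{1-\kappa_i})$, so that $N$ has rank $m$ on the whole Riemann sphere.

## III. THREE-like estimators and their complexity

For $\Psi\in\mathcal R$, put $\Psi_t=(1-t)I+t\Psi$. This belongs to $\mathcal R$ for $t$ in an open interval containing $[0,1]$, and $\deg\Psi_t=\deg\Psi$ for $t\neq0$.

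**Definition 3.1.** An *estimator* is a map $\mathcal E:\mathcal R\times\mathcal P\to\mathcal R$ such that
$$\Gamma(\mathcal E(\Psi,\Sigma))=\Sigma,\qquad \mathcal E(\Psi,\Gamma(\Psi))=\Psi.\tag{3}$$
It is $C^1$, or *analytic*, if for each $\Psi$ the $L^1$-valued map $(t,\Sigma)\mapsto\mathcal E(\Psi_t,\Sigma)$ is continuously differentiable, or real-analytic, respectively.

Constrained minimization of any divergence from the prior gives (3). Analyticity follows from the implicit function theorem whenever the solution is analytic in the prior and the multiplier, and the dual optimum is interior with nonsingular Hessian.

**Definition 3.2.** An estimator *adds $d$ states* if there is a finite set $Z\subset\mathbb C$ with the following property. For every $\Psi\in\mathcal R$ without poles in $Z$, there is $\Sigma\in\mathcal P$ such that
$$\deg\mathcal E(\Psi_t,\Sigma)\ge\deg\Psi_t+2d\tag{4}$$
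for all sufficiently small $t>0$.

Priors of every order avoid $Z$. Thus (4) rules out a better bound even on the priors of one fixed order.

**Remark 3.1.** For an analytic estimator, (4) is witnessed by a Hankel minor that is analytic in $(t,\Sigma)$. Hence, for all but finitely many $t\in(0,1]$, it holds for almost every $\Sigma\in\mathcal P$.

Let $\nu_R$ and $\nu_C$ be the largest geometric multiplicities of a real and of a non-real eigenvalue of $A$, with value $0$ if there is no such eigenvalue. Put
$$\nu=\max\{\nu_R,\nu_C\},\qquad e=n-\max\{\nu_R,\,2\nu_C-m\}.$$
Reachability gives $\nu\le m$.

**Theorem 3.1.**

1. *There is an analytic estimator with $\deg\mathcal E(\Psi,\Sigma)\le\deg\Psi+2e$ for all $\Psi$ and $\Sigma$.*
2. *Every $C^1$ estimator adds $n-m$ states.*
3. *Every analytic estimator adds $n-\nu$ states.*
4. *If $m\ge2$, $\nu=1$ and $A$ has no real eigenvalue, every analytic estimator adds $n$ states.*

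**Corollary 3.1.** *Unless $\max\{1,\nu_R\}<\nu_C<m$, the least worst-case degree of an analytic estimator on the priors of degree $2r$ is exactly $2r+2e$, for every $r\ge0$.*

*Proof.* If $\nu_C\le\nu_R$ or $\nu_C=m$, then $e=n-\nu$ and part 3 applies. The only other case allowed is that of part 4, where $e=n$. ∎

The main instances are listed below. In the first two rows, the bound is optimal even among $C^1$ estimators.

| Filter bank | Optimal bound | Attained by |
|---|---|---|
| Covariance extension with lags $C_0,\dots,C_\ell$ | $\deg\Psi+2m\ell$ | RER |
| $m=1$ | $\deg\Psi+2n-2$ | weighted RER |
| $m\ge2$, distinct poles, some real | $\deg\Psi+2n-2$ | weighted RER |
| $m\ge2$, distinct poles, none real | $\deg\Psi+2n$ | RER |

## IV. A weighted metric for spectral estimation

Let $\rho$ be a real rational scalar function without zeros or poles on $\mathbb T$, and define
$$d_\rho(\Phi,\Psi)=\int|\rho|^{-2}\left[\log\det(\Phi^{-1}\Psi)+\operatorname{tr}(\Psi^{-1}\Phi)-m\right].$$
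The choice $|\rho|=1$ gives RER. Scalar weights in entropy criteria go back to [1], [13], and the following existence proof adapts the arguments of [4], [8].

**Proposition 4.1.** *For $\Psi\in\mathcal R$ and $\Sigma\in\mathcal P$, the unique minimizer of $d_\rho(\cdot,\Psi)$ in $\mathcal R$ subject to $\Gamma(\Phi)=\Sigma$ has the form*
$$\Phi_\Lambda=\left[\Psi^{-1}+|\rho|^2G^*\Lambda G\right]^{-1},\qquad\Lambda\in\operatorname{Range}\Gamma.\tag{5}$$
*It defines an analytic estimator, and $\deg\Phi_\Lambda\le\deg\Psi+2\deg(\rho G)$.*

*Proof.* Let $Q_\Lambda$ be the bracket in (5). Let $\mathcal L$ be the open convex set of $\Lambda\in\operatorname{Range}\Gamma$ with $Q_\Lambda>0$ on $\mathbb T$. Define $\mu:\mathcal L\to\mathcal P$ by $\mu(\Lambda)=\Gamma(\Phi_\Lambda)$.

A nonzero $\Delta\in\operatorname{Range}\Gamma$ has $G^*\Delta G\not\equiv0$, since otherwise it would be orthogonal to $\operatorname{Range}\Gamma$. Thus
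$$\operatorname{tr}\big(\Delta\,d\mu_\Lambda(\Delta)\big)=-\int|\rho|^2\operatorname{tr}\big[(\Phi_\Lambda^{1/2}G^*\Delta G\Phi_\Lambda^{1/2})^2\big]<0.$$
So $\mu$ is an injective local diffeomorphism. As $\mathcal P$ is connected, $\mu$ is onto if its image is closed in $\mathcal P$.

Let $\Sigma_k=\mu(\Lambda_k)\to\Sigma\in\mathcal P$. Then
$$\operatorname{tr}(\Lambda_k\Sigma_k)=\int|\rho|^{-2}\big(m-\operatorname{tr}\Psi^{-1}\Phi_{\Lambda_k}\big)\le m\int|\rho|^{-2}.$$
Suppose $\|\Lambda_k\|\to\infty$ along a subsequence. A limit point $\Delta$ of $\Lambda_k/\|\Lambda_k\|$ along it satisfies $G^*\Delta G\ge0$ and $\operatorname{tr}\Delta\Sigma\le0$. But Theorem 2.1, applied to $\Sigma-\varepsilon\Sigma_I$ with small $\varepsilon>0$, gives $\operatorname{tr}\Delta\Sigma\ge\varepsilon\int\operatorname{tr}G^*\Delta G>0$, a contradiction.

We may therefore assume $\Lambda_k\to\Lambda$, with $Q_\Lambda\ge0$. Since $G^*G>0$ on $\mathbb T$, the integrals $\int\operatorname{tr}\Phi_{\Lambda_k}$ are bounded. By Fatou's lemma, $1/\lambda_{\min}(Q_\Lambda)$ is integrable. The function $\lambda_{\min}(Q_\Lambda)$ is Lipschitz, so it has no zero. Hence $\Lambda\in\mathcal L$ and $\mu(\Lambda)=\Sigma$.

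The spectrum (5) is a stationary point of the strictly convex Lagrangian $d_\rho(\Phi,\Psi)+\operatorname{tr}\Lambda(\Gamma(\Phi)-\Sigma)$, so it is the unique minimizer. The implicit function theorem gives analyticity. The degree bound holds because McMillan degree is subadditive for sums and products and is invariant under inversion. ∎

*Proof of Theorem 3.1, part 1.* We choose the best of three weights. The weight $\rho=1$ gives $\deg(\rho G)=n$.

If $\lambda$ is a real eigenvalue of geometric multiplicity $\nu_R$, then
$$(z-\lambda)G=B+(zI-A)^{-1}(A-\lambda I)B$$
has degree at most $\operatorname{rank}(A-\lambda I)=n-\nu_R$. For $\lambda=0$, the resulting estimator is RER itself.

If $\lambda$ is non-real of geometric multiplicity $\nu_C$, put $q(z)=(z-\lambda)(z-\bar\lambda)$. For a constant matrix $B'$,
$$z^{-1}q(z)G=B+z^{-1}\big[B'+(zI-A)^{-1}q(A)B\big].$$
This has degree at most $m+\operatorname{rank}q(A)=m+n-2\nu_C$. ∎

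## V. From the white prior to arbitrary priors

We now show that a $C^1$ estimator cannot use the states of a generic prior in place of those it needs for the white prior.

**Proposition 5.1.** *Let $\mathcal E$ be $C^1$. If $\operatorname{ord}\mathcal E(I,\Sigma_k)\ge d$ along some sequence $\Sigma_k\to\Sigma_I$, then $\mathcal E$ adds $d$ states. If $\mathcal E$ is analytic, it suffices that $\operatorname{ord}\mathcal E(I,\Sigma)\ge d$ for one $\Sigma\in\mathcal P$.*

*Proof.* The second claim follows from the first, because a nonzero analytic minor is nonzero on a dense subset of $\mathcal P$. If $\operatorname{ord}\mathcal E(I,\cdot)$ is unbounded, the first claim follows from lower semicontinuity, with $Z=\emptyset$. Assume that it is bounded.

*The set $Z$.* For $\Delta\in\operatorname{Range}\Gamma$, let
$$L(\Delta)=\lim_{\varepsilon\to0}\varepsilon^{-1}\big[\mathcal E(I,\Sigma_I+\varepsilon\Delta)-I\big].\tag{6}$$
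Each $L(\Delta)$ has finite order by semicontinuity. Since $L$ is linear on a finite-dimensional space, there is a nonzero polynomial $q$ such that $q(\sigma)$ annihilates the lags of every $L(\Delta)$.

Pass to a subsequence on which $\operatorname{ord}\mathcal E(I,\Sigma_k)$ equals some $d'\ge d$. The corresponding characteristic polynomials $\chi_k$ are monic with roots in the unit disc, so we may also assume $\chi_k\to\chi$. Let $Z$ be the set of roots of $q\chi$.

*The derivative with respect to the prior.* Let $\Psi$ have order $r$ and no pole in $Z$, with minimal realization $C_l(\Psi)=HF^{l-1}K$. Let $D(\Sigma)$ be the lag sequence of $\partial_t\mathcal E(\Psi_t,\Sigma)$ at $t=0$. Differentiating $\mathcal E(\Psi_t,\Gamma(\Psi_t))=\Psi_t$ gives
$$D(\Sigma_I)=C(\Psi)-C\big(L(\Gamma(\Psi)-\Sigma_I)\big).$$
By continuity of $D$,
$$(q\chi_k^2)(\sigma)D(\Sigma_k)\longrightarrow\big(HF^{l-1}(q\chi^2)(F)K\big)_{l\ge1}.$$
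The matrix $(q\chi^2)(F)$ is invertible and commutes with $F$, so the limit has order $r$. We can thus fix $k$ with
$$\operatorname{ord}\chi_k^2(\sigma)D(\Sigma_k)\ge r.\tag{7}$$

*Addition of ranks.* View the Hankel matrix of $\mathcal E(\Psi_t,\Sigma_k)$ as a bilinear form on $\mathbb R^m[\zeta]$:
$$h_t(a\zeta^i,b\zeta^l)=a^\top C_{i+l+1}\big(\mathcal E(\Psi_t,\Sigma_k)\big)\,b.$$
The form $h_0$ has rank $d'$ and vanishes if either argument lies in $W=\chi_k\mathbb R^m[\zeta]$. By (7), the derivative $\dot h_0$ has rank at least $r$ on $W\times W$.

Choose $d'$ left and $d'$ right vectors on which $h_0$ has a nonsingular matrix $X$. Choose $r$ left and $r$ right vectors in $W$ on which $\dot h_0$ has a nonsingular matrix $Y$. On the combined families, the matrix of $h_t$ has determinant
$$\det\begin{bmatrix}X+O(t)&O(t)\\O(t)&tY+o(t)\end{bmatrix}=t^r\big(\det X\det Y+o(1)\big).$$
So $h_t$ has rank at least $r+d'$ for small $t>0$, which proves (4). ∎

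The next lemma extends Flanders' bound for spaces of matrices of bounded rank [14] to Hankel rank. Its proof, in the Appendix, uses Meshulam's idea of tracking leading entries [15].

**Lemma 5.1.** *A $p$-dimensional linear space of sequences of $m\times m$ matrices contains a sequence of order at least $p/m$.*

*Proof of Theorem 3.1, part 2.* Define $L$ by (6). By (3), $\Gamma(L(\Delta))=\Delta$, so $L$ is injective. Each $L(\Delta)$ is determined by its symmetric zeroth lag and its positive lags. By (1), the sequences of positive lags form a space of dimension at least
$$mn-\tfrac{m(m-1)}2-\tfrac{m(m+1)}2=m(n-m).$$
Lemma 5.1 provides $\Delta$ with $\operatorname{ord}L(\Delta)\ge n-m$. By semicontinuity, $\operatorname{ord}\mathcal E(I,\Sigma_I+\varepsilon\Delta)\ge n-m$ for small $\varepsilon\ne0$. Proposition 5.1 now applies. ∎

## VI. Nearly singular state covariances

When $\nu<m$, positivity forces further states. For suitable singular covariances, the state, which is a function of past inputs, is also a function of future inputs. We use a quantitative form of the classical principle that the intersection of past and future lies in every state space [10]. Singular state covariances are studied in [16].

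Let $y$ have spectrum $\Phi\in\mathcal R$, let $x$ be the stationary state, and put
$$y_+=\operatorname{col}(y(0),\dots,y(n-1)),\qquad M(\Phi)=\mathbb E[y_+x(0)^\top].$$
The $l$-th block of $M(\Phi)$ is $\int z^l\Phi G^*=\sum_{k\ge0}C_{l+k+1}(\Phi)B^\top(A^\top)^k$. Hence $M$ is linear and $L^1$-continuous, and
$$\operatorname{rank}M(\Phi)\le\operatorname{ord}\Phi.\tag{8}$$

**Lemma 6.1.** *If $(V^\top,A)$ is observable, there are a matrix $K_V$ and a constant $c_V$, both continuous in $V$, such that for all $\Phi\in\mathcal R$ and $\Sigma=\Gamma(\Phi)$,*
$$\|K_VM(\Phi)-\Sigma\|\le c_V\big(\operatorname{tr}(V^\top\Sigma V)\,\operatorname{tr}\Sigma\big)^{1/2}.$$

*Proof.* The state equation gives
$$\eta:=\operatorname{col}\big(V^\top x(l)\big)_{l=0}^{n-1}=\mathcal O_Vx(0)+\mathcal T_Vy_+.$$
Here $\mathcal O_V$ is the observability matrix and $\mathcal T_V$ is linear in $V$. Multiply on the right by $x(0)^\top$, take expectations, and apply the left inverse $\mathcal O_V^\dagger$. With $K_V=-\mathcal O_V^\dagger\mathcal T_V$, we obtain
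$$\Sigma-K_VM(\Phi)=\mathcal O_V^\dagger\,\mathbb E[\eta\,x(0)^\top].$$
Since $\mathbb E|\eta|^2=n\operatorname{tr}(V^\top\Sigma V)$, the Cauchy–Schwarz inequality proves the claim. ∎

For $k<m$, call $V\in\mathbb R^{n\times k}$ *zero-free* if $P(z)=V^\top N(z)$ has rank $k$ at every point of $\mathbb C\cup\{\infty\}$. For such $V$, define
$$\Sigma_V=\int N\Pi_VN^*,\qquad \Pi_V=I-P^*(PP^*)^{-1}P.$$
This matrix is positive semidefinite and continuous in $V$, and $\Sigma_{-V}=\Sigma_V$. By (2), it lies in $\operatorname{Range}\Gamma$.

**Lemma 6.2.** *If $V$ is zero-free, then $\ker\Sigma_V=\operatorname{Range}V$.*

*Proof.* Since $P\Pi_V=0$, we have $\Sigma_VV=0$. Conversely, $\Sigma_Vu=0$ implies $u^\top N\Pi_V=0$ on $\mathbb T$. Hence $u^\top N=fP$ for a rational row $f$. Near each finite point, $P$ has an analytic right inverse, so $f$ has no finite pole. After right multiplication by $\operatorname{diag}(z^{1-\kappa_i})$, the same argument excludes a pole at infinity. Thus $f$ is constant. The rows of $N$ are independent over the constants, so $u=Vf^\top$. ∎

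**Theorem 6.1.** *If $\nu<m$, there is a nonempty open set of $\Sigma\in\mathcal P$ for which every $\Phi\in\mathcal R$ with $\Gamma(\Phi)=\Sigma$ has order at least $n-\nu$.*

*Proof.* For fixed $z$, the matrices $V\in\mathbb C^{n\times\nu}$ with $\operatorname{rank}V^\top N(z)<\nu$ form a variety of codimension $m-\nu+1\ge2$. The union of these varieties over the Riemann sphere lies in a proper algebraic set.

Observability means that $V^\top$ is injective on each eigenspace of $A$. These have dimension at most $\nu$, so observability also fails only on a proper algebraic set. Hence some real $V$ is zero-free and makes $(V^\top,A)$ observable.

By Lemma 6.2, $\Sigma_V$ has rank $n-\nu$. It is the limit of $\Sigma_V+\varepsilon\Sigma_I\in\mathcal P$ as $\varepsilon\downarrow0$. By Lemma 6.1, $K_VM(\Phi)\to\Sigma_V$ as $\Gamma(\Phi)\to\Sigma_V$, uniformly in the choice of $\Phi$. So $\operatorname{rank}M(\Phi)\ge n-\nu$ whenever $\Gamma(\Phi)$ is close to $\Sigma_V$. Now use (8). ∎

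*Proof of Theorem 3.1, part 3.* For $\nu=m$, this follows from part 2. For $\nu<m$, combine Theorem 6.1 with Proposition 5.1. ∎

## VII. A topological obstruction

Throughout this section, $m\ge2$, $\nu=1$, and $A$ has no real eigenvalue. Theorem 6.1 accounts for $n-1$ states. The last one comes from a conflict between the following two lemmas, both proved in the Appendix.

**Lemma 7.1.** *Let $\widehat M$ be a real-analytic matrix function on $\mathcal P$ with $n$ columns and rank at most $n-1$ everywhere. Along any loop on which its rank is $n-1$, the line $\ker\widehat M$ is orientable. That is, it has a continuous nonzero generator which returns to its initial value.*

**Lemma 7.2.** *There are continuous paths $v:[0,\pi]\to\mathbb R^n$ and $\bar\Sigma:[0,\pi]\to\operatorname{Range}\Gamma$ such that each $(v(\tau)^\top,A)$ is observable and*
$$\bar\Sigma(\tau)\ge0,\quad \ker\bar\Sigma(\tau)=\mathbb Rv(\tau),\quad \bar\Sigma(\pi)=\bar\Sigma(0),\quad v(\pi)=-v(0).$$

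*Proof of Theorem 3.1, part 4.* By Proposition 5.1, it suffices to find $\Sigma$ with $\operatorname{ord}\mathcal E(I,\Sigma)\ge n$. Suppose there is none. By (8), the analytic function $\widehat M(\Sigma)=M(\mathcal E(I,\Sigma))$ has rank at most $n-1$ everywhere.

Consider the loop $\gamma(\tau)=\bar\Sigma(\tau)+\varepsilon\Sigma_I$ in $\mathcal P$. Lemma 6.1 gives
$$K_{v(\tau)}\widehat M(\gamma(\tau))=\bar\Sigma(\tau)+O(\sqrt\varepsilon),$$
uniformly in $\tau$. By compactness, $\bar\Sigma(\tau)$ is uniformly positive definite on $v(\tau)^\perp$. For small $\varepsilon>0$, the matrix $\widehat M(\gamma(\tau))$ is therefore injective on $v(\tau)^\perp$.

Its kernel is then a line, containing a unique $u(\tau)$ with $v(\tau)^\top u(\tau)=1$. This vector is continuous in $\tau$ and satisfies $u(\pi)=-u(0)$. So the kernel is not orientable along $\gamma$, contradicting Lemma 7.1. ∎

## VIII. Examples

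### A. Scalar case

Regularity in the prior cannot be dropped. Let $m=1$ and write $G=g/\det(zI-A)$, where $g$ is a polynomial vector of degree at most $n-1$. Write a prior of order $r$ as $\Psi=|b/a|^2$, with real polynomials of degree at most $r$ having no zeros on $\mathbb T$. The prior-dependent weight $\rho=\det(zI-A)/b$ turns (5) into
$$\Phi=\frac{|b|^2}{|a|^2+g^*\Lambda g}.$$
This is the device of prescribing spectral zeros, as in [1]. It gives an estimator that is analytic in $\Sigma$ for each fixed prior and has order at most $\max\{r,n-1\}$. For $n\ge2$, Theorem 3.1 shows that neither this nor any other estimator with that bound is $C^1$.

### B. Multivariate case

The bivariate experiment in [4] uses four complex pole pairs and a prior of order $3$, and reports an RER estimate of order $11$. For four distinct non-real pairs, Corollary 3.1 shows that no analytic estimator can guarantee order $10$ on third-order priors.

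The last state need not be required by any individual covariance. Let $n=m=2$, and let $A$ have non-real eigenvalues. Following the Pisarenko decomposition [16], put $s=\lambda_{\min}(\Sigma_I^{-1}\Sigma)>0$ and
$$\Phi_\Sigma=sI+G^{-1}(\Sigma-s\Sigma_I)G^{-*},\qquad G^{-1}=B^{-1}(zI-A).$$
Then $\Phi_\Sigma\in\mathcal R$ and $\Gamma(\Phi_\Sigma)=\Sigma$. Its lags vanish beyond the first, which has rank at most one. So solutions of order at most $1$ can be chosen continuously in $\Sigma$, while the argument of Section VII shows that they cannot be chosen analytically. In this example, the obstruction is the familiar sign change of an eigenvector around a conical eigenvalue crossing [17].

## IX. Conclusion

For multichannel banks with distinct non-real poles, the RER bound $\deg\Psi+2n$ is optimal among all analytic estimators. For covariance extension, RER is optimal among all $C^1$ estimators. In every case covered by Corollary 3.1, a scalar frequency weight achieves all the improvement available to an analytic estimator. When $\max\{1,\nu_R\}<\nu_C<m$, we have proved only that the optimal number of added states lies between $n-\nu_C$ and $e$.

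## Appendix

*Proof of Lemma 5.1.* Order the positions $(l,a,b)$ of the entries $(C_l)_{ab}$ by the injective weight $w(l,a,b)=m^2l+ma+b$. By Gaussian elimination, exactly $p$ positions occur as the first nonzero position of an element of the space. Let $l_{ab}$ be the largest $l$ for which $(l,a,b)$ occurs, or $0$ if there is none. Then $\sum_{a,b}l_{ab}\ge p$. Averaging over the $m$ cyclic shifts gives a permutation $\beta$ with $\sum_al_{a\beta(a)}\ge p/m$.

For each $a$ with $l_{a\beta(a)}>0$, choose an element $C^{(a)}$ whose first nonzero entry is a $1$ in position $(l_{a\beta(a)},a,\beta(a))$. Let $w_a$ be the weight of that position. Form $\sum_a\varepsilon^{-w_a}C^{(a)}$, and multiply each entry $(l,a,b)$ by $\varepsilon^{w(l,a,b)}$. The multiplication only rescales rows and columns of the Hankel matrix, so it preserves the order.

As $\varepsilon\to0$, the rescaled sequence tends to the one with ones at the chosen positions and zeros elsewhere. That sequence has order $\sum_al_{a\beta(a)}$. Lower semicontinuity completes the proof. ∎

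*Proof of Lemma 7.1.* The kernels form a line bundle on the open set where the rank is $n-1$. Orientability of a line bundle along a loop depends only on the loop's homology class modulo $2$. We may therefore replace the loop by a nearby trigonometric polynomial.

The harmonic extension of this loop is a polynomial map on $\mathbb R^2$. By the Poisson formula and convexity, it sends the closed unit disc into $\mathcal P$, and hence also a slightly larger open disc $\mathcal D$. Pull $\widehat M$ back to $\mathcal D$.

Choose $n-1$ rows that are independent at some point, and let $\omega$ be the vector of their signed maximal minors. It is analytic and not identically zero. It spans $\ker\widehat M$ on the dense set where it is nonzero.

Fix a point of $\mathcal D$, with local coordinates $\xi_1,\xi_2$ centered there. The ring of real-analytic germs at this point is a two-dimensional regular local ring, and so has unique factorization. Write $\omega=g\,\omega'$, where $g$ is scalar and the components of $\omega'$ have no common nonunit factor. Prime ideals of height one are principal, so the ideal of these components lies in none of them. It therefore contains powers of $\xi_1$ and $\xi_2$. Thus $\omega'$ has no zero in a punctured neighborhood of the point.

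It follows that the line field $\mathbb R\omega$ extends continuously to $\mathcal D$ minus a closed discrete set, and is orientable around each exceptional point. Near the unit circle, $\ker\widehat M$ provides the extension, so no exceptional point is needed there. The unit circle is homologous to a finite sum of small circles around exceptional points. Hence the line field is orientable along it. ∎

*Proof of Lemma 7.2.* Since $A$ has no real eigenvalue, $n$ is even. Identify $v$ with the row of real polynomials $v^\top N=(p_1,\dots,p_m)$, where $\deg p_i<\kappa_i$.

Let $X_1$ be the set of $v$ for which observability fails. The matrix $A$ has finitely many eigenlines, and the real and imaginary parts of each eigenvector are independent. So $X_1$ is a finite union of subspaces of codimension two.

Let $X_2$ be the set of $v$ for which the $p_i$ share a non-real root. They are then all divisible by one monic real quadratic. Hence $X_2$ is semialgebraic, with
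$$\dim X_2\le n+2-\sum_i\min\{\kappa_i,2\}.$$
We use the general-position fact that a connected open set remains path connected after removal of a semialgebraic set of codimension at least two.

*Case 1: $\sum_i\min\{\kappa_i,2\}\ge4$.* Let $U$ be the open set of $v$ for which $v^\top N$ has no zero on $\mathbb R\cup\{\infty\}$. Two indices, say $\kappa_1$ and $\kappa_2$, have the same parity, because either $m\ge3$, or $m=2$ and $n$ is even. Set the other $p_i$ to zero. If both indices are odd, take
$$p_1=(1+z^2)^{(\kappa_1-1)/2}\cos\tau,\qquad p_2=(1+z^2)^{(\kappa_2-1)/2}\sin\tau.$$
If both are even, take
$$p_1=(1+z^2)^{\kappa_1/2-1}(z\cos\tau+\sin\tau),\qquad p_2=(1+z^2)^{\kappa_2/2-1}(\cos\tau-z\sin\tau).$$
For $0\le\tau\le\pi$, these paths stay in $U$ and join a point to its negative. So some component of $U$ is invariant under $v\mapsto-v$.

Remove from this component the symmetric set $X_1\cup X_2$, which has codimension at least two. What remains contains a path $v(\tau)$ from a point to its negative. Its points are zero-free and give observable pairs. By Lemma 6.2, $\bar\Sigma(\tau)=\Sigma_{v(\tau)}$ has the required properties.

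*Case 2: $\sum_i\min\{\kappa_i,2\}\le3$.* Since $n$ is even, we have $m=2$ and, after relabeling, $(\kappa_1,\kappa_2)=(n-1,1)$. Let $\mathbf 1\in\mathbb R^{n-1}$ be the vector of ones, and put $v_0=(\mathbf 1,0)$.

We first check that $v_0\notin X_1$. An eigenvector $f$ of $A$ with eigenvalue $\lambda$ satisfies $(\lambda I-A_0)f\in\operatorname{Range}B_0$, so $f=N(\lambda)\xi$ for some $\xi\in\mathbb C^2$. Then
$$v_0^\top f=(1+\lambda+\dots+\lambda^{n-2})\,\xi_1.$$
The first factor is nonzero because $|\lambda|<1$. If $\xi_1=0$, then $f$ would be a multiple of a real vector and $\lambda$ would be real. So $v_0^\top f\ne0$.

On short intervals at both ends of $[0,\pi]$, take $v(\tau)=(\mathbf 1\cos\tau,\sin\tau)$. Join these two pieces within the half-space $p_2>0$, avoiding $X_1$. For $0<\tau<\pi$, the vector $v(\tau)$ is zero-free, since $\kappa_2=1$ and $p_2\ne0$.

Let $T=(n-1)I-\mathbf 1\mathbf 1^\top$, a positive semidefinite Toeplitz matrix with kernel $\mathbb R\mathbf 1$. Choose a continuous $\varphi\ge0$, supported in the two end intervals, with $\varphi(0)=\varphi(\pi)=1$. With $w_\tau=(p_2,-p_1)^\top$, define
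$$\bar\Sigma(\tau)=\int Nw_\tau w_\tau^*N^*+\varphi(\tau)\operatorname{diag}(T,0).$$
Both terms are positive semidefinite, lie in $\operatorname{Range}\Gamma$ by (2), and annihilate $v(\tau)$.

For $0<\tau<\pi$, we have $w_\tau w_\tau^*=|w_\tau|^2\Pi_{v(\tau)}$ with $|w_\tau|>0$. By Lemma 6.2, the first term then has kernel exactly $\mathbb Rv(\tau)$. At both endpoints, $\bar\Sigma=\operatorname{diag}(T,n-1)$, whose kernel is $\mathbb Rv_0$. ∎
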